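# Clip-Low Turns Random Rewards into Deep Exploration in Reinforcement Learning of Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The clipping thresholds of PPO-style objectives are known to control policy entropy. We ask whether they can also lead a model to responses that its base policy essentially never samples. We study sequence-level clipping with two natural gradient updates per rollout. For every smooth policy trained on random rewards, we show that clipping acts as an explicit reward: clip-low is an elliptical exploration bonus, and clip-high is the matching penalty. For finite-state softmax policies with $D$ parameters, this bonus performs deep exploration. After polynomially many samples, clip-low gives probability $\Omega(1/D)$ to every state reachable through individually plausible tokens, even if its initial probability was exponentially small. A verifier of final answers then suffices to learn the task. For binary tokens the transition is sharp and lies at $\varepsilon_{\rm high}=\varepsilon_{\rm low}$. Token-level clipping, in contrast, needs exponentially many samples for every choice of thresholds.

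## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) can only reinforce responses that it samples. Whether it can take a language model beyond the reach of its base policy is therefore disputed (Yue et al., 2025).

Park et al. (2025) showed that clipping moves the policy even when rewards are pure noise: the lower clip raises entropy and the upper clip reduces it. They also observed better pass@$k$ with the upper clip removed, and took this as evidence that clipping can improve exploration. Their theorems, however, concern one update of the entropy at one state. High entropy does not imply exploration, since the uniform policy guesses a $T$-bit password with probability $2^{-T}$. This leaves the underlying question open: *Can clipping alone lead a policy, in polynomial time, to responses that are exponentially unlikely under the base model?*

**Contribution.** We prove that it can, if the clipped quantity is the importance ratio of the whole response. The algorithm has no explicit bonus, entropy or KL term, critic, or replay buffer.

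1. For any smooth policy, the expected clipped update under random rewards is a natural gradient step on an explicit novelty reward (Theorem 2.1).
2. For finite-state policies, clip-low reaches the optimal coverage $\Omega(1/D)$ with polynomially many samples (Theorem 2.3).
3. With binary tokens, any fixed ratio $\varepsilon_{\rm high}/\varepsilon_{\rm low}>1$ gives near-optimal coverage, and a ratio of at most $1$ does not (Theorem 2.4).
4. RLVR can consequently learn tasks whose initial success rate is exponentially small (Corollary 3.1). With token-level clipping it cannot in general (Theorem 3.2).

Our exponents are very large. The results separate polynomial from exponential cost and are not a tuning guide.

### 1.1 Related works

**Clipping, entropy and random rewards.** Yu et al. (2025) raised the upper threshold to counter entropy collapse, and Petrenko et al. (2026) study the entropy effects of such choices. Shao et al. (2025) attributed the gains from random rewards to clipping bias. Park et al. (2025), the closest work, and Chen et al. (2026) compute its one-step effect on entropy. From Park et al. we take the use of random rewards to isolate clipping, and the model in which one stochastic update determines what is clipped in the next. Sequence-level clipping is used in GSPO (Zheng et al., 2025), with threshold ratio $4/3$.

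**Coverage of the base model.** Huang et al. (2026) prove guarantees for PPO variants that are polynomial in the inverse success probability of the base model. Mousavi-Hosseini and Erdogdu (2026) show for linear autoregressive models that leaving the base support with outcome rewards can cost exponentially many queries. They obtain token-level dependence by using process rewards. We obtain it with outcome rewards, under a finite-state assumption that they do not make.

**Provable exploration.** Policy optimization explores efficiently when explicit bonuses are added (Cai et al., 2020; Agarwal et al., 2020; Liu et al., 2023). Those methods have far better exponents and allow stochastic transitions. To our knowledge, no earlier result derives deep exploration from clipping.

We use three known ideas. Regression on noise measures novelty (Osband et al., 2016; Lobel et al., 2023). The log-determinant is a potential for coverage (Kiefer and Wolfowitz, 1960). Policy gradient dynamics can be read as replicator dynamics (see Rad et al., 2026, for RLVR).

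### 1.2 Notation and preliminaries

We fix a prompt. A policy $\pi_\theta$ generates a response $y\in\mathcal A^T$ autoregressively. Expectations of functions of $y$ are over the current policy. Norms are Euclidean or operator norms, $\bar\Phi$ is the standard normal tail, and $O(\cdot)$ hides absolute constants.

**Natural gradient.** For a damping parameter $\kappa\in(0,1]$, let
$$g(y)=\nabla\log\pi_\theta(y),\qquad F=\mathbb E[gg^\top],\qquad P=(F+\kappa I)^{-1}.$$
The damped natural gradient (Kakade, 2001) for a reward $f$ is $P\,\mathbb E[gf]$. The *width* of a response is
$$\sigma(y)=\|F^{1/2}Pg(y)\|.$$
As $\kappa\to0$, it tends to the elliptical bonus $(g^\top F^{+}g)^{1/2}$.

**Clipped objective.** The PPO surrogate (Schulman et al., 2017) is
$$C_\varepsilon(r,A)=\min\{rA,\ \operatorname{clip}(r,1-\varepsilon_{\rm low},1+\varepsilon_{\rm high})A\}.$$
At a kink we take its derivative in $r$ to be $A$. We apply it to the sequence-level ratio $r_y(\theta)=\pi_\theta(y)/\pi_{\rm old}(y)$. GSPO uses the $T$-th root of this ratio.

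## 2 Theoretical analysis of clipping and exploration

### 2.1 Setup

Round $k$ sets $\pi_{\rm old}=\pi_{\theta_k}$ and draws two independent minibatches $\mathcal B_1,\mathcal B_2$ from it. Each has $n$ groups of $G\ge2$ responses. The advantage $A_y$ is the reward of $y$ minus the mean reward of its group. Define
$$\hat{\mathcal J}_j(\theta)=\frac1{nG}\sum_{y\in\mathcal B_j}C_\varepsilon(r_y(\theta),A_y),\qquad \hat F_j=\frac1{nG}\sum_{y\in\mathcal B_j}\sum_{t=1}^T F(y_{<t}),$$
where $F(y_{<t})$ is the Fisher matrix of the next-token distribution $\pi_{\rm old}(\cdot\mid y_{<t})$. With $\hat P_j=(\hat F_j+\kappa I)^{-1}$, the algorithm takes one step per minibatch:
$$\theta_{k+1/2}=\theta_k+\eta\hat P_1\nabla\hat{\mathcal J}_1(\theta_k),\qquad \theta_{k+1}=\theta_{k+1/2}+\eta\hat P_2\nabla\hat{\mathcal J}_2(\theta_{k+1/2}).\tag{1}$$

*Random rewards* are i.i.d. in $[0,1]$, independent of the responses, with variance $v>0$. Put
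$$\nu=\mathbb E\max(A,0)=\mathbb E\max(-A,0),\qquad \rho^2=\mathbb E[A^2]/G.$$
Since $|A|\le1$ and $\mathbb E A^2=v(1-1/G)$, we have $\nu\ge v/4$ and $\rho^2\ge v/(2G)$. We measure the thresholds in units of the update noise:
$$\varepsilon_{\rm low}=\tau_{\rm low}\,\eta\rho/\sqrt n,\qquad \varepsilon_{\rm high}=\tau_{\rm high}\,\eta\rho/\sqrt n.$$
An infinite threshold turns the corresponding clip off.

### 2.2 First-order analysis: clipping is an exploration bonus

**Theorem 2.1.** *Suppose every token log-probability has gradient and Hessian of norm at most $L\ge1$ within distance $1$ of $\theta_k$. Let $\Lambda=TL/(\kappa\rho)$, $\eta\le\Lambda^{-2}$, and $\tau_{\rm low},\tau_{\rm high}\in[1,\infty]$. Under random rewards,*
$$\mathbb E[\theta_{k+1}-\theta_k\mid\theta_k]=\eta\nu\,P\,\mathbb E[g\,b]+O(\eta\Lambda^3n^{-1/4}),$$
*where all quantities are evaluated at $\theta_k$, and*
$$b(y)=\underbrace{\bar\Phi\big(\tau_{\rm low}/\sigma(y)\big)}_{\text{clip-low bonus}}-\underbrace{\bar\Phi\big(\tau_{\rm high}/\sigma(y)\big)}_{\text{clip-high penalty}}.\tag{2}$$
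*Here $b(y)=0$ if $\sigma(y)=0$.*

The proof is in Appendix A. It requires neither tabular parameters nor the heavy-head assumption of Park et al.

The first update fits noise, which perturbs $r_y$ in proportion to $\sigma(y)$. Unfamiliar responses are therefore clipped more often. Clip-low deletes their negative advantages, and clip-high deletes their positive ones.

### 2.3 Long-run analysis: the bonus explores

A *finite-state policy* has disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{T+1}$. The state $s_{t+1}$ is a deterministic function of $(s_t,y_t)$, and every state is reached by some response. For $s\in\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_T$, the policy is $\pi_\theta(a\mid s)\propto\exp\theta_{s,a}$. Let $|\mathcal A|\ge2$ and $D=|\mathcal S||\mathcal A|$.

Taking prefixes as states gives the tabular class of Park et al. When different prefixes share a state, $D$ can be polynomial in $T$.

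Write $d(s)$ and $d(s,a)$ for visitation probabilities, and $d_k$ for their values at $\theta_k$. As $\kappa\to0$, the width becomes count-based:
$$\sigma(y)^2\to\sum_{t=1}^T\Big(\frac1{d(s_t,y_t)}-\frac1{d(s_t)}\Big).$$

**Assumption 2.2 (Polynomial hyperparameters).** For some $M\ge\max\{M_0,D,G,1/v\}$, where $M_0$ is a sufficiently large absolute constant,
$$\kappa=M^{-20},\qquad n=\lceil M^{400}\rceil,\qquad\eta=M^{-100}.$$

Call a response *plausible* if each of its tokens has conditional probability at least $1/M$ under the base policy $\pi_{\theta_0}$. Its total probability can be as small as $M^{-T}$. The base policy is otherwise arbitrary.

**Theorem 2.3 (Clip-low explores).** *Under Assumption 2.2, run (1) on random rewards with $\tau_{\rm low}=2\sqrt D$ and $\tau_{\rm high}=\infty$, for $K=T\lceil50\log M/(\eta\nu)\rceil$ rounds. With probability at least $1-M^{-2}$, every pair $(s,a)$ on a plausible response satisfies*
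$$d_K(s,a)\ge\frac1{512D}.$$

The proof is in Appendix C. The run uses $2nGK=M^{O(1)}$ responses. The coverage is optimal up to a constant, because on a complete binary tree every policy gives some leaf probability below $2/D$.

We next keep both clips on. The reward (2) then fades for the widest responses, so it is no longer monotone in novelty. Nevertheless, its sign decides the outcome.

**Theorem 2.4 (Sharp threshold).** *Under Assumption 2.2, let $|\mathcal A|=2$ and $\min\{\tau_{\rm low},\tau_{\rm high}\}=100\sqrt D\log M$. Run (1) on random rewards for $K=T\lceil50M^{11}/(\eta\nu)\rceil$ rounds. With probability at least $1-M^{-2}$, the following hold.*

*(a) If $\varepsilon_{\rm high}\ge(1+1/M)\,\varepsilon_{\rm low}$, every pair on a plausible response satisfies*
$$d_K(s,a)\ge \frac{1}{180000\,D\log^2M}.$$

*(b) If $\varepsilon_{\rm high}\le\varepsilon_{\rm low}$, every pair satisfies $d_k(s,a)\le2d_0(s,a)+M^{-4}$ for all $k\le K$. If the thresholds are equal, the term $M^{-4}$ can be omitted.*

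The proof is in Appendix D. It covers larger vocabularies under a hierarchical softmax: emitting each token bit by bit multiplies $|\mathcal S|$ by $O(|\mathcal A|)$ and preserves plausibility.

Both proofs follow a frontier that advances one layer at a time. The main difficulty is that damping suppresses the bonus on very rare pairs. A needed token could therefore be eliminated before the frontier reaches it. In Theorem 2.3 this is prevented because the bonus saturates at rare states. In Theorem 2.4, any further loss in a small $\pi(a\mid s)$ is offset by growth in $d(s)$.

## 3 Consequences for RLVR

Suppose that correctness is determined by the final state $s_{T+1}$. Let $J$ be the probability of a correct response.

**Corollary 3.1 (Learning beyond the base model).** *Use the hyperparameters of Theorem 2.3 or Theorem 2.4(a), and suppose some correct response is plausible. Each of the following holds with probability at least $1-1/M$.*

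*(i) After the $K$ random-reward rounds, $\lceil15\log M/\eta\rceil$ further rounds of (1) with the exact $0/1$ reward give $J\ge1-1/M$.*

*(ii) Suppose instead that training uses, from the start, a verifier that accepts each incorrect response independently with probability $q$, where $v=q(1-q)$. Then a correct response is sampled within $K+1$ rounds.*

The proof is in Appendix E.

Consider the *combination lock* with password $y^*\in\{0,1\}^T$. Its state records the position and whether the prefix agrees with $y^*$, and only $y^*$ is correct. Here $D<4T$, so Corollary 3.1 learns the password from the uniform policy with $T^{O(1)}$ samples. The uniform policy already has maximal entropy, so on this example clip-low explores while *reducing* entropy.

The sequence-level ratio is essential. Call an on-policy algorithm with fixed batch sizes *state-local* if it computes the logits at each state $s$ only from:

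- their initial values;
- the rewards received so far;
- which sampled responses visited $s$, and the tokens they emitted there.

Token-level GRPO is state-local for any thresholds and any number of epochs. This holds with SGD, Adam, or the preconditioner in (1), and with per-token entropy or KL terms in the loss.

**Theorem 3.2 (Token-level clipping cannot explore).** *Run a state-local algorithm from the uniform policy on the lock with a uniformly random password. Suppose the rewards of incorrect responses are drawn in advance, independently of the password. Then the first $N$ sampled responses contain the password with probability at most $N2^{-T}$.*

The proof is in Appendix F. The hypothesis covers both reward schemes of Corollary 3.1.

## 4 Conclusion

Sequence-level clipping converts reward noise into an exploration bonus. For finite-state policies, that bonus removes the exponential dependence on response length. This gives a rigorous form of the link between clip-low and exploration suggested by Park et al., and shows that raising token entropy is not enough to obtain it.

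The results have limits. The long-run theorems need deterministic transitions and tabular logits, and the lower threshold must be on the small scale of the update noise. We analyze exactly two updates per rollout. With more, the drift of the second update also affects what is clipped, and our proof does not apply. We report no experiments.

## A Analysis of one round: Proof of Theorem 2.1

We use the mean central limit theorem (Goldstein, 2010). If $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero and variance $\sigma^2>0$, the Wasserstein-1 distance from $n^{-1/2}\sum_i\xi_i$ to $\mathcal N(0,\sigma^2)$ is at most $\mathbb E|\xi_1|^3/(\sigma^2\sqrt n)$.

Condition on $\theta_k$ and put $B=TL$. Token scores are martingale differences, so $\hat F_j$ has mean $F$. It averages i.i.d. positive semidefinite matrices of trace at most $B^2$, so $\mathbb E\|\hat F_j-F\|^2\le B^4/n$. The resolvent identity gives
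$$\big(\mathbb E\|\hat P_j-P\|^2\big)^{1/2}\le B^2/(\kappa^2\sqrt n).\tag{3}$$

**First update.** No clip is active. The gradient $\hat g_1=\nabla\hat{\mathcal J}_1(\theta_k)$ averages $n$ i.i.d. group terms $Z=G^{-1}\sum_yA_yg(y)$. These satisfy
$$\|Z\|\le B,\qquad \mathbb EZ=0,\qquad \mathbb E[ZZ^\top]=\rho^2F.$$
Let $U=\hat P_1\hat g_1$. Then $\|U\|\le B/\kappa$ and $\mathbb E\|U\|^2\le B^2/(\kappa^2n)$. Conditioning on the responses shows that $\mathbb EU=0$.

**Clipping probabilities.** Fix $y$. Between $\theta_k$ and $\theta_{k+1/2}$ we have $|\log r_y|\le\eta B^2/\kappa\le1$. Hence $\|\nabla r_y\|\le3B$ and $\|\nabla^2r_y\|\le6B^2$ there. Define
$$X_y=\frac{\sqrt n}{\eta\rho}\big(r_y(\theta_{k+1/2})-1\big),\qquad X_y^0=\frac{\sqrt n}{\rho}\,g(y)^\top P\hat g_1.$$
Taylor's theorem, Cauchy–Schwarz and (3) give
$$\mathbb E|X_y-X_y^0|\le\frac{\sqrt n}\rho\,\mathbb E\big[B\|\hat P_1-P\|\|\hat g_1\|+3B^2\eta\|U\|^2\big]\le\frac{4\Lambda^4}{\sqrt n}.$$
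The variable $X_y^0$ is a normalized sum of i.i.d. centered terms with variance $\sigma(y)^2$ and magnitude at most $\Lambda^2$. Thus $X_y$ can be coupled to $Y\sim\mathcal N(0,\sigma(y)^2)$ so that
$$\mathbb E|X_y-Y|\le\delta^2:=5\Lambda^4/\sqrt n.$$

Every centered Gaussian has density at most $1/2$ on $\{|x|\ge1/2\}$. For $\tau\ge1$ and $\delta\le1/2$, it follows that
$$\big|\mathbb P(X_y>\tau)-\bar\Phi(\tau/\sigma(y))\big|\le\mathbb P(|X_y-Y|>\delta)+\mathbb P(|Y-\tau|\le\delta)\le2\delta.\tag{4}$$
The bound $2\delta$ is trivial when $\delta>1/2$. The same bound holds for $\mathbb P(X_y<-\tau)$.

**Second update.** Its gradient is $\hat g_2=(nG)^{-1}\sum_{y\in\mathcal B_2}A'_y\nabla r_y(\theta_{k+1/2})$, where
$$A'_y=A_y+\max(-A_y,0)\mathbf 1\{X_y<-\tau_{\rm low}\}-\max(A_y,0)\mathbf 1\{X_y>\tau_{\rm high}\}.$$
Note that $A'_y\in\{0,A_y\}$. With $\tilde g_2=(nG)^{-1}\sum_{y\in\mathcal B_2}A_y'g(y)$, we have
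$$\|\hat P_2\hat g_2-P\tilde g_2\|\le3B\|\hat P_2-P\|+6B^2\eta\|U\|/\kappa,\qquad\|\theta_{k+1}-\theta_k\|\le4\eta\Lambda.\tag{5}$$
These two bounds hold for any rewards in $[0,1]$. Under random rewards, the first has expectation at most $9\Lambda^3/\sqrt n$.

For a response in $\mathcal B_2$, the response, its advantage, and $\mathcal B_1$ are mutually independent. By (4),
$$\|P\,\mathbb E\tilde g_2-\nu P\,\mathbb E[gb]\|\le4\delta B/\kappa=O(\Lambda^3n^{-1/4}).$$
Adding the two updates proves the theorem. ∎

## B Lemmas for finite-state policies

From now on Assumption 2.2 holds, and numerical inequalities use $M\ge M_0$. We may take $L=\sqrt2$. Since $T\le D/2$, we have $B\le M$ and $\Lambda\le M^{23}$.

Write $\pi_s=\pi_\theta(\cdot\mid s)$. The block $g_s(y)$ of the score equals $\mathbf e_a-\pi_s$ if $y$ emits $a$ at $s$, and is zero if $y$ misses $s$. The Fisher matrix is block diagonal, with
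$$F_s=d(s)\big(\operatorname{diag}\pi_s-\pi_s\pi_s^\top\big).$$
Let $W=PF$, so that $0\preceq W\preceq I$. Let $Q_f(s,a)$ be the conditional mean of $f(y)$ given that $y$ uses $(s,a)$. Blockwise calculation gives $\mathbb E[gf]=FQ_f$, and hence
$$P\,\mathbb E[gf]=WQ_f.\tag{6}$$

Call an event $z$ *local* if it is determined by $(s_t,y_t)$ for a single $t$, and write $d(z)$ for its probability. Visiting a state, using a pair, and being correct are local events.

**Lemma B.1 (Replicator identity).** *For every local $z$ there is a vector $u$ with*
$$u^\top g(y)=\mathbf 1_z(y)-d(z)\ \text{ for all } y,\qquad \|u\|^2\le D,\qquad u^\top Fu\le d(z).$$
*Moreover, if $|f|\le1$, then*
$$\big|\nabla d(z)^\top P\,\mathbb E[gf]-\operatorname{Cov}(\mathbf 1_z,f)\big|\le\kappa D.$$

*Proof.* Let $z$ be determined in layer $t$. Set $u=Q_{\mathbf 1_z}$ in layers up to $t$, and $u=0$ afterwards. Transitions are deterministic, so for $i<t$,
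$$u(s_i,y_i)=\sum_a\pi(a\mid s_{i+1})\,u(s_{i+1},a).$$
The sum $u^\top g(y)$ therefore telescopes to $\mathbf 1_z(y)-d(z)$. The entries of $u$ lie in $[0,1]$, and $u^\top Fu=\operatorname{Var}(\mathbf 1_z)\le d(z)$.

Next, $\nabla d(z)=\mathbb E[g\mathbf 1_z]=Fu$. Using $FP=I-\kappa P$ and (6),
$$\nabla d(z)^\top P\,\mathbb E[gf]=\operatorname{Cov}(\mathbf 1_z,f)-\kappa\,u^\top WQ_f.$$
Both $u$ and $Q_f$ have norm at most $\sqrt D$. ∎

**Lemma B.2 (Rare events force large width).** *For every policy there is a set $\mathcal E$ of responses, of probability at most $16M^{-28}$, such that*
$$1/\sigma(y)\le2\sqrt{d(z)}+M^{-4}$$
*whenever $z$ is local, $d(z)\le1/4$, and $y\in z\setminus\mathcal E$.*

*Proof.* Let $\Pi$ project onto the eigenspaces of $F$ with eigenvalue at most $\kappa^{3/2}$. Put $\mathcal E=\{y:\|\Pi g(y)\|>1/(4\sqrt D)\}$. Since $\mathbb E\|\Pi g\|^2\le D\kappa^{3/2}$, Markov's inequality bounds its probability by $16D^2\kappa^{3/2}\le16M^{-28}$.

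Take $u$ from Lemma B.1 and let $u'=(I-\Pi)u$. For $y\in z\setminus\mathcal E$, we have $u^\top g\ge3/4$ and $|u^\top\Pi g|\le1/4$. Therefore
$$\tfrac12\le u'^\top g=\big\langle(F^{1/2}+\kappa F^{-1/2})u',\,F^{1/2}Pg\big\rangle\le\big(\sqrt{d(z)}+\kappa^{1/4}\sqrt D\big)\sigma(y),$$
where $F^{-1/2}$ acts on the range of $I-\Pi$. Finally, $2\kappa^{1/4}\sqrt D\le M^{-4}$. ∎

Put $h=\eta\nu$. For a function $\phi(\theta)$, define its *drift* as $\dot\phi=\nabla\phi^\top P\,\mathbb E[gb]$. A subscript $k$ means evaluation at $\theta_k$.

**Lemma B.3 (Tracking).** *Fix at most $M^2$ functions whose gradients and Hessians have norm at most $M^4$ everywhere, and let $hK\le M^{13}$. With probability at least $1-M^{-2}$, each of them changes by at most $0.1$ per round and satisfies*
$$\Big|\phi_k-\phi_j-h\sum_{i=j}^{k-1}\dot\phi_i\Big|\le0.1\qquad\text{for all }0\le j\le k\le K.\tag{7}$$

*Proof.* The one-round bound follows from (5). Split each increment into $h\dot\phi_i$, a bias, a Taylor remainder, and a martingale difference. Note that $\eta K\le M^{15}$.

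By Theorem 2.1, the absolute biases sum to $O(\eta KM^4\Lambda^3n^{-1/4})=O(M^{-12})$. By (5), the absolute remainders sum to $O(KM^4\eta^2\Lambda^2)=O(M^{-35})$. The martingale has variance $O(KM^8\eta^2\Lambda^2)=O(M^{-31})$. Kolmogorov's maximal inequality keeps it within $0.04$ of zero, except with probability $O(M^{-31})$. A union bound finishes the proof. ∎

Every function tracked below is a signed sum of at most $M$ logarithms. Each logarithm is taken of a positive combination of products of $m\le T+1$ token probabilities. By the log-sum-exp formulas, it has gradient norm at most $\sqrt2(T+1)$ and Hessian norm at most $3(T+1)^2$. We use $O(D)$ such functions, so Lemma B.3 applies. **We work on its event throughout Appendices C and D.**

**Lemma B.4 (Comparison).** *Let $\phi$ be tracked, let $j\le k\le K$, and let $\beta,\delta_i\ge0$ with $h\sum_{i=j}^{k-1}\delta_i\le0.1$. Suppose that $\dot\phi_i\ge\beta-\delta_i$ for every $i\in[j,k)$ with $\min\{c,\phi_j\}-0.3\le\phi_i\le c$. Then*
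$$\phi_k\ge\min\{c,\ \phi_j+\beta h(k-j)\}-0.3.$$

*Proof.* By induction on $k$, we may assume $\phi_i\ge\min\{c,\phi_j\}-0.3$ for all $i\in[j,k)$. If all these values are at most $c$, apply (7) from $j$ to $k$. Otherwise, let $i<k$ be the last index with $\phi_i>c$. Then $\phi_{i+1}\ge c-0.1$, and (7) from $i+1$ to $k$ gives $\phi_k\ge c-0.3$. ∎

## C Proof of Theorem 2.3

Here $b=\bar\Phi(\tau/\sigma)\in[0,1/2]$ with $\tau=2\sqrt D$, and $hK\le M^2$. Since $\bar\Phi(x)\le1/(2x^2)$ and $\mathbb E\sigma^2=\operatorname{tr}W^2\le D$,
$$\mathbb Eb\le1/8.\tag{8}$$
Since $\bar\Phi(x)\ge(1-x)/2$, Lemma B.2 gives, for local $z$ with $d(z)\le1/4$,
$$b(y)\ge\tfrac12-\tau\sqrt{d(z)}-M^{-3}\qquad(y\in z\setminus\mathcal E).\tag{9}$$

**Step 1: plausible tokens survive.** Put $p=M^{-7}$ and suppose $p/2\le\pi(a\mid s)\le p$. We bound the drift of $\phi=\log\pi(a\mid s)$.

Let $b'$ equal $b$ outside $\mathcal E$ and $1/2$ on $\mathcal E$. Then $\|P\,\mathbb E[g(b-b')]\|\le16M^{-7}$. With $Q=Q_{b'}(s,\cdot)$, equation (6) gives
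$$\dot\phi=(\mathbf e_a-\pi_s)^\top W_sQ+O(M^{-7}).$$
By (9), $b'\in[\frac12-3M^{-3},\frac12]$ on every local event of probability at most $p$.

If $d(s)\le p$, all entries of $Q$ lie in this interval. Since $W_s$ annihilates constant vectors, $|(\mathbf e_a-\pi_s)^\top W_sQ|\le5M^{-5/2}$.

If $d(s)>p$, then $p^2/2\le d(s,a)\le p$. The entry $Q(a)$ lies in the interval and all entries are at most $1/2$, so $(\mathbf e_a-\pi_s)^\top Q\ge-3M^{-3}$. Moreover, $\mathbf e_a-\pi_s=F_s\mathbf e_a/d(s,a)$, which gives
$$\big|(\mathbf e_a-\pi_s)^\top(I-W_s)Q\big|=\frac{\kappa\,|\mathbf e_a^\top W_sQ|}{d(s,a)}\le2M^{-11/2}.$$

In both cases $\dot\phi\ge-10M^{-5/2}$. Apply Lemma B.4 with $j=0$, $c=\log p$ and $\beta=0$. Every token with base probability at least $1/M$ keeps probability at least $p/2$ through round $K$.

**Step 2: the frontier grows.** Put $\lambda=1/(256D)$, so that $\tau\sqrt\lambda=1/8$. Let $z$ be a pair with $M^{-10}\le d(z)\le\lambda$. By Lemma B.1, (8) and (9), the drift of $\log d(z)$ is at least
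$$\mathbb E[b\mid z]-\mathbb Eb-\frac{\kappa D}{d(z)}\ge\big(\tfrac38-M^{-3}\big)(1-16M^{-18})-\tfrac18-M^{-9}\ge\tfrac15.$$

**Step 3: induction on layers.** Let $\ell=K/T$, and let $z_t=(s_t,y_t)$ be the pairs of a plausible response. We claim that $d_k(z_t)\ge\lambda/2$ for $t\ell\le k\le K$.

At $j=(t-1)\ell$ we have $d_j(s_t)\ge\lambda/2$. This follows from $d(s_1)=1$ when $t=1$, and from $d(s_t)\ge d(z_{t-1})$ and the induction hypothesis otherwise. Step 1 gives $d_j(z_t)\ge\lambda p/4\ge M^{-9}$.

Apply Lemma B.4 to $\log d(z_t)$ with $c=\log\lambda$ and $\beta=1/5$, using Step 2. Since $\beta h\ell\ge10\log M$, we get $d_k(z_t)\ge e^{-0.3}\lambda\ge\lambda/2$ for $k\ge t\ell$. Taking $k=K$ proves the theorem. ∎

## D Proof of Theorem 2.4

Put $\tau=100\sqrt D\log M$ and $\gamma=M^{-4}$, and note that $hK\le M^{13}$. The reward $b$ always has the sign of $\varepsilon_{\rm high}-\varepsilon_{\rm low}$ or is zero, and $|b|\le\bar\Phi(\tau/\sigma)$.

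Write $\bar a$ for the token other than $a$. The block $F_s$ has one nonzero eigenvalue,
$$f_s=2d(s)\pi(a\mid s)\pi(\bar a\mid s).$$
The vector $\mathbf e_a-\pi_s$ is a corresponding eigenvector, with squared norm $2\pi(\bar a\mid s)^2$. Hence
$$\sigma(y)^2=\sum_s\frac{\|g_s(y)\|^2f_s}{(f_s+\kappa)^2}\le\frac{T}{2\kappa}\le\frac D{4\kappa}.\tag{10}$$
Let $w_s=f_s/(f_s+\kappa)$, $Q=Q_b$, and $V(s)=\pi_s^\top Q(s,\cdot)$. By (6),
$$\text{the drift of }\log\pi(a\mid s)\text{ is }w_s\big(Q(s,a)-V(s)\big).\tag{11}$$

**Step 1: the total bonus is small.** We show that
$$h\sum_{k<K}\mathbb E|b_k|\le0.03.\tag{12}$$
Define
$$\Psi=\sum_s\log(f_s+\gamma),\qquad\chi(y)=g^\top(F+\gamma I)^{-1}g=\sum_s\frac{\|g_s(y)\|^2}{f_s+\gamma}.$$
Then $-2D\log M\le\Psi\le0$ and $\mathbb E\chi\le D$.

Differentiate the identity $f_s=\sum_a2\pi(\bar a\mid s)^2d(s,a)$. The terms from differentiating the squares cancel, because the two token probabilities sum to one. Thus $\dot f_s=\sum_a2\pi(\bar a\mid s)^2\dot d(s,a)$, and Lemma B.1 yields
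$$|\dot\Psi-\operatorname{Cov}(\chi,b)|\le\kappa D^2/\gamma\le M^{-14}.\tag{13}$$

Next, we claim that every response satisfies
$$\chi(y)\ge\min\{M^2/8,\ (\sigma(y)^2-T)/2\}.\tag{14}$$
Suppose $y$ uses a pair $z$ with $d(z)\le M^{-2}$. With $u$ from Lemma B.1, Cauchy–Schwarz gives
$$\tfrac14\le(u^\top g)^2\le\chi\cdot u^\top(F+\gamma I)u\le2M^{-2}\chi.$$
Otherwise, consider each pair $(s,a)$ of $y$. Its term in (10) is at most $\|g_s\|^2/f_s$. If $f_s\ge\gamma$, this is at most twice its term in $\chi$. If $f_s<\gamma$, then $\|g_s\|^2/f_s=f_s/(2d(s,a)^2)\le1$. This proves (14).

If $\sigma^2\ge250D\log M$, then (14) gives $\chi-D\ge100D\log M$. If not, then $|b|\le\bar\Phi(\sqrt{40\log M})\le M^{-20}$. In both cases,
$$(\chi-D)|b|\ge100D\log M\cdot|b|-M^{-18}.$$
Since $\operatorname{Cov}(\chi,|b|)\ge\mathbb E[(\chi-D)|b|]$, inequality (13) gives
$$\pm\dot\Psi\ge100D\log M\cdot\mathbb E|b|-2M^{-14},$$
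where $\pm$ is the fixed sign of $b$. Sum over the rounds, and use (7) and the range of $\Psi$. This proves (12).

**Step 2: proof of (b).** Here $b\le0$. By Lemma B.1, the drift of $\log(d(s,a)+\gamma)$ is at most $\mathbb E|b|+M^{-15}$. By (7) and (12),
$$d_k(s,a)+\gamma\le e^{0.14}\big(d_0(s,a)+\gamma\big),$$
which gives the stated bound. If the thresholds are equal, then $b=0$, and (7) applied to $\log d(s,a)$ gives $d_k(s,a)\le e^{0.1}d_0(s,a)$.

For the rest of the proof assume the hypothesis of (a), so that $b\ge0$.

**Step 3: plausible tokens survive.** Let $(s,a)$ lie on a plausible response, and set
$$\phi=\log\big[(d(s)+\gamma)\,\pi(a\mid s)\big],\qquad c=\log(\kappa/2).$$
Initially $\phi_0\ge\log M^{-5}>c$. Whenever $\phi\le c$,
$$w_s\le\frac{2d(s)\pi(a\mid s)}\kappa\le\frac{d(s)}{d(s)+\gamma}.$$
Lemma B.1, equation (11), and $Q,V\ge0$ then give
$$\dot\phi\ge\frac{d(s)}{d(s)+\gamma}\big(V(s)-\mathbb Eb\big)-M^{-15}-w_sV(s)\ge-\mathbb Eb-M^{-15}.$$
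By (12) and Lemma B.4, $\phi_k\ge\log(\kappa/4)$ for all $k\le K$. In particular,
$$d_k(s)\ge\gamma\quad\Longrightarrow\quad d_k(s,a)\ge\kappa/8.\tag{15}$$

**Step 4: the frontier grows.** Put $\lambda=1/(9\tau^2)$, so that $\lambda/2\ge M^{-2}$. Suppose $d(s)\ge\lambda/2$ and $\kappa/8\le d(s,a)\le\lambda$.

Conditionally on $(s,a)$, a response lies outside $\mathcal E$ with probability at least $1/2$. For such a response, Lemma B.2 and (10) show that $x=\tau/\sigma$ lies in $[200M^{-10}\log M,\,1]$. The normal density exceeds $1/20$ on $[0,2]$, so
$$b\ge\bar\Phi(x)-\bar\Phi\big((1+1/M)x\big)\ge\frac{x}{20M}.$$
Therefore $Q(s,a)\ge5M^{-11}\log M$.

By Lemma B.1 for the state $s$ and by (11), the drift of $\log d(s,a)$ is at least
$$w_sQ(s,a)+(1-w_s)V(s)-\mathbb Eb-M^{-17}.$$
If $\pi(a\mid s)\ge1/2$, then $V(s)\ge Q(s,a)/2$. Otherwise $f_s\ge d(s,a)\ge\kappa/8$, so $w_s\ge1/9$. In both cases the first two terms sum to at least $Q(s,a)/9$. The drift is thus at least $\beta-\mathbb Eb$, where $\beta=\frac12M^{-11}\log M$.

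**Step 5: induction on layers.** Let $\ell=K/T$ and follow a plausible response. Suppose $d_k(s_t)\ge\lambda/2$ for $(t-1)\ell\le k\le K$, which holds for $t=1$. By (15), $d_k(s_t,y_t)\ge\kappa/8$ in the same range.

Apply Lemma B.4 to $\log d(s_t,y_t)$ with $j=(t-1)\ell$, $c=\log\lambda$ and $\delta_i=\mathbb Eb_i$. Its hypotheses hold by Step 4 and (12). Since $\beta h\ell\ge25\log M\ge\log(8/\kappa)$,
$$d_k(s_{t+1})\ge d_k(s_t,y_t)\ge\lambda/2\qquad(t\ell\le k\le K).$$
This completes the induction, and $\lambda/2=1/(180000\,D\log^2M)$. ∎

## E Proof of Corollary 3.1

Either theorem gives $J_K\ge M^{-2}$ with probability at least $1-M^{-2}$. We may assume that some response is incorrect.

**(i)** Let $R$ be the indicator of correctness, and let $A'$ be the clipped advantage from Appendix A. With exact rewards, (3) and (5) give
$$\mathbb E[\theta_{k+1}-\theta_k\mid\theta_k]=\eta P\,\mathbb E[gf]+O\big(\eta\Lambda^3(n^{-1/2}+\eta)\big),$$
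where
$$f(y)=(1-1/G)\big(R(y)-J\big)+\mathbb E[A'_y\mid y].$$
Clipping only replaces advantages by zero. The last term is therefore nonnegative on correct responses and nonpositive on incorrect ones. Hence $\operatorname{Cov}(R,f)=\mathbb E[(R-J)f]\ge J(1-J)/2$.

Now define drifts using $f$ in place of $b$, and take $h=\eta$. The proof of Lemma B.3 applies to this phase, whose total bias is $O(M^{-27}\log M)$. Let $\phi=\log J-\log(1-J)$. Since $|f|\le2$, Lemma B.1 gives
$$\dot\phi\ge\frac12-\frac{2\kappa D}{J(1-J)}\ge\frac13\qquad\text{whenever }J(1-J)\ge M^{-3}.$$
The phase starts with $\phi\ge-2\log M$ and lasts at least $15\log M/\eta$ rounds. Lemma B.4 with $c=\log(2M)$ and $\beta=1/3$ gives a final value $\phi\ge\log M$. Thus $J\ge1-1/M$. The total failure probability is at most $2M^{-2}$.

**(ii)** Couple the run with one that receives i.i.d. Bernoulli$(q)$ rewards, so that the two agree until a correct response is first sampled. If the latter run has $J_K\ge M^{-2}$, its next round contains a correct response except with probability $(1-M^{-2})^n\le M^{-2}$. ∎

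## F Proof of Theorem 3.2

Consider the auxiliary run in which every response, correct or not, receives the reward drawn in advance. It agrees with the actual run until the password is first sampled. Fix these rewards and the random numbers used to sample each token of each response.

Let $o_t$ be the state reached by the prefix $y^*_{<t}$. We claim that three things depend on the password only through $y^*_{<t}$: the set of responses visiting $o_t$, the logits at $o_t$ in every round, and the tokens emitted at $o_t$.

Every response visits $o_1$. Given the visitors of $o_t$, state-locality and induction on rounds determine the logits and the tokens at $o_t$. Those tokens and $y_t^*$ determine the visitors of $o_{t+1}$. The claim follows by induction on $t$.

The bit $y_t^*$ is uniform and independent of $y_{<t}^*$. Conditionally on reaching $o_t$, a given response therefore reaches $o_{t+1}$ with probability exactly $1/2$. Each response is correct with probability $2^{-T}$, and a union bound over the first $N$ responses proves the theorem. ∎
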